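# CIMMINO'S METHOD WITH VARYING MASSES FOR LINEAR INTEGRAL EQUATIONS OF THE FIRST KIND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cimmino's method for a Fredholm equation $Kx=y$, with a square integrable kernel of rank greater than one, is studied when the masses change from step to step. A distortion $\kappa_n\ge1$ measures how far the $n$-th masses depart from the fixed masses of Kammerer and Nashed. For $y\in R(KK^*)$, their bound $O(1/n)$ for the squared error is shown to persist if $\sum(\kappa_n-1)^2/n<\infty$. For nonincreasing bounds on the distortion this condition cannot be weakened.

If only $\kappa_n\le\kappa$, and $\kappa\|K\|^2$ is less than the squared Hilbert–Schmidt norm of $K$, the squared error for such $y$ is $O(n^{-\gamma})$, where $\gamma=4\sqrt\kappa/(1+\sqrt\kappa)^2$. For every $\kappa>1$ this exponent is attained by a suitable kernel and masses, with a singular function of the kernel as the solution.

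## 1. Introduction.

An integral equation of the first kind,

$$(Kx)(s)=\int_0^1K(s,t)x(t)\,dt=y(s),\tag{1.1}$$

asks for a point common to a family of hyperplanes. The method of Cimmino [5] reflects the current approximation in each hyperplane, attaches masses to the reflected points, and moves to their centroid. Kammerer and Nashed [11, Theorem 4.1] carried it over to (1.1), using the mass density $\int K(s,t)^2dt$ at every step. Let $\beta$ be the total mass, and suppose that $\dim R(K)>1$. They proved that the iterates starting from zero converge to $x^\dagger=K^\dagger y$ for each $y\in\mathcal D(K^\dagger)$, and that

$$\|x_n-x^\dagger\|^2\le\frac{\|x^\dagger\|^2\|w\|^2}{\|w\|^2+4n\beta^{-2}(\beta-\|K\|^2)\|x^\dagger\|^2}\qquad\text{if }x^\dagger=K^*w.\tag{1.2}$$

With fixed masses the method is a Landweber iteration, whose rates are known from spectral theory. In particular, the squared error is $O(n^{-2\nu})$ when $x^\dagger\in R((K^*K)^\nu)$, for every $\nu>0$ (see [8]). In block and reweighted versions of the method, however, the masses change at each step [1], [2]. The successive operators then need not commute, and the spectral argument fails. The linear rates known for varying masses rest on regularity assumptions which exclude (1.1) when $R(K)$ is not closed.

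This paper determines how much variation of the masses (1.2) can tolerate, and what replaces it beyond that point. We treat solvable equations and, more generally, masses that leave $x^\dagger$ fixed. Section 3 gives an explicit estimate which contains (1.2) and retains the order $1/n$ under a square summability condition. Section 4 gives the order for masses of bounded distortion, under a restriction on $\|K\|^2/\beta$ which can always be met by relaxation. Section 5 shows that this order is exact, and that the summability condition is necessary for nonincreasing bounds on the distortion. In particular, an arbitrarily small but persistent relative perturbation of the masses can destroy the order $1/n$, however smooth the solution is.

## 2. Mass Densities and the Associated Operator Iteration.

All spaces are real. The kernel belongs to $L_2([0,1]^2)$, and $\dim R(K)>1$. We write

$$K_s=K(s,\cdot),\qquad \beta=\int_0^1\|K_s\|^2ds,\qquad \Delta=\beta-\|K\|^2 .$$

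Since $\beta$ is the trace of $K^*K$, the number $\Delta$ is the sum of its eigenvalues after the first, and $\Delta>0$. Let $Q$ be the orthogonal projection onto $Y=\overline{R(K)}$. For $y\in\mathcal D(K^\dagger)=R(K)\oplus R(K)^\perp$, the function $x^\dagger=K^\dagger y$ is the solution of $Kx=Qy$ in $N(K)^\perp$. It lies in $R(K^*)$ exactly when $Qy\in R(KK^*)$.

A *mass density* is an integrable function $m\ge0$, with positive integral, which vanishes where $K_s=0$. The centroid of the reflections of $x$ in the hyperplanes $\langle K_s,\cdot\rangle=y(s)$ is

$$C_mx=x+\frac2{\int m}\int_0^1m(s)\,\frac{y(s)-\langle K_s,x\rangle}{\|K_s\|^2}\,K_s\,ds .$$

It is unchanged when $m$ is multiplied by a positive constant. Its linear part is $I-A_m$, where

$$A_m=\frac2{\int m}\int_0^1m(s)P_s\,ds$$

and $P_s$ is the orthogonal projection onto the span of $K_s$. The operator $A_m$ is nonnegative and has trace 2, so $\|I-A_m\|\le1$.

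**Definition 2.1.** The density $m$ is *compatible* with $y\in\mathcal D(K^\dagger)$ if $m(s)|y(s)|/\|K_s\|$ is integrable and $C_mx^\dagger=x^\dagger$.

Every density is compatible with every $y\in R(K)$. The density $\|K_s\|^2$ is compatible with every $y\in\mathcal D(K^\dagger)$.

**Definition 2.2.** Suppose that $aK^*K\le A_m\le bK^*K$ with $0<a\le b<\infty$, and take the best such constants. The *distortion* of $m$ is $\kappa(m)=b/a$.

The density $\|K_s\|^2$ has distortion 1. The pointwise bounds

$$\|K_s\|^2\le m(s)\le\kappa\|K_s\|^2\tag{2.1}$$

imply $\kappa(m)\le\kappa$, but are not necessary for it.

We study the iteration

$$x_0=0,\qquad x_{n+1}=C_{m_n}x_n\tag{2.2}$$

with densities of finite distortion, and write $A_n,a_n,b_n,\kappa_n$ for the quantities belonging to $m_n$. No relation between successive densities is assumed, so they may be chosen in the light of earlier iterates. For compatible densities the errors $e_n=x_n-x^\dagger$ satisfy

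$$e_{n+1}=(I-A_n)e_n.\tag{2.3}$$

**Proposition 2.1.** *We have $a_n\beta\le2\le b_n\beta$ and $2-\|A_n\|\ge a_n\Delta$. Moreover, $A_n=K^*B_nK$ for a self-adjoint operator $B_n$ on $Y$ with $a_nI\le B_n\le b_nI$.*

*Proof.* The first assertion follows by taking traces. The number $2-\|A_n\|$ is the sum of the eigenvalues of $A_n$ after the first, so the second follows from the minimax principle. The symmetric form $(Kx,Kx')\mapsto\langle A_nx,x'\rangle$ is well defined on $R(K)$ and has bounds $a_n,b_n$. Its extension to $Y$ defines $B_n$. ∎

Consequently, if $e_0=K^*w_0$ with $w_0\in Y$, the solution of (2.3) is $e_n=K^*w_n$, where

$$w_{n+1}=w_n-B_nKK^*w_n.\tag{2.4}$$

For fixed masses $\|K_s\|^2$, the norms $\|w_n\|$ do not increase. For varying masses they may be unbounded, and the rate depends on their growth.

Given $\kappa>1$, we shall use the notation

$$q=\sqrt\kappa,\qquad p=\frac{(q-1)^2}{2q},\qquad \gamma=\gamma(\kappa)=\frac{4q}{(q+1)^2}=\frac2{2+p}.\tag{2.5}$$

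**Proposition 2.2.** *For vectors $r,d$ in a Hilbert space, the following are equivalent:*

(a) *$d=Br$ for a self-adjoint $B$ with $q^{-1}I\le B\le qI$;*

(b) $\|d-\tfrac12(q+q^{-1})r\|\le\tfrac12(q-q^{-1})\|r\|$;

(c) $\|d-r\|^2\le2p\langle r,d\rangle$.

*They imply $\|d\|^2\le q\langle r,d\rangle$ and $\|r\|^2\le q\langle r,d\rangle$.*

*Proof.* Both (b) and (c) expand to $\|d\|^2+\|r\|^2\le(q+q^{-1})\langle r,d\rangle$, and (a) clearly implies (b). Assume (b) and put $f=d-\frac12(q+q^{-1})r$. The case $f=0$ is trivial. Otherwise let $V$ be a reflection, or the identity, taking $r/\|r\|$ to $f/\|f\|$. Then $B=\frac12(q+q^{-1})I+(\|f\|/\|r\|)V$ satisfies (a). The last assertions follow from $B^2\le qB$ and $I\le qB$. ∎

We call such a pair $(r,d)$ *$q$-admissible*.

## 3. Convergence for Varying Masses and Persistence of the Order $1/n$.

Put

$$\sigma_n=\sum_{k<n}\kappa_k^{-2},\qquad \Lambda_n=\prod_{k<n}\left(1+\frac{\beta^2(\kappa_k-1)^2}{4\Delta^2\kappa_k\,\sigma_{k+1}}\right).$$

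**Proposition 3.1.** *Let $w_n$ satisfy (2.4), with $0\ne w_0\in Y$. Set $E_n=\|K^*w_n\|^2$ and $W_n=\|w_n\|^2$. Then*

$$E_n\le\frac{\Lambda_nE_0W_0}{\Lambda_nW_0+4\Delta\beta^{-2}\sigma_nE_0}.\tag{3.1}$$

*If $\sum_{k<n}\kappa_k=O(n)$, then $\sigma_n\ge cn$ for some $c>0$, and $E_n\to0$.*

*Proof.* Write $r=KK^*w_n$, $d=B_nr$, and

$$s_n=\frac{4\Delta}{\beta^2\kappa_n^2},\qquad \chi_n=\frac{(\kappa_n-1)^2}{\kappa_n\Delta},\qquad T_n=\sum_{k<n}s_k .$$

Proposition 2.1 gives $s_n\le a_n^2\Delta$. Since $A_n^2\le\|A_n\|A_n$, it also gives

$$E_n-E_{n+1}\ge a_n\Delta\langle r,d\rangle\ge s_n\|r\|^2.\tag{3.2}$$

We have $E_n=\langle r,w_n\rangle\le\|r\|\sqrt{W_n}$. Hence, as long as $E_n>0$,

$$\frac1{E_n}\ge\frac1{E_0}+\sum_{k<n}\frac{s_k}{W_k}.\tag{3.3}$$

To estimate $W_n$, write $w_{n+1}=(w_n-a_nr)-(d-a_nr)$. Because $a_n\beta\le2$,

$$\|w_n-a_nr\|^2\le W_n-a_n(2-a_n\|K\|^2)E_n\le W_n-s_nE_n .$$

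The function $(z-a_n)^2/z$ increases on $[a_n,b_n]$. Thus, by (3.2),

$$\|d-a_nr\|^2\le\frac{(b_n-a_n)^2}{b_n}\langle r,d\rangle\le\chi_n(E_n-E_{n+1}).$$

It follows that

$$\sqrt{W_{n+1}}\le\sqrt{W_n-s_nE_n}+\sqrt{\chi_n(E_n-E_{n+1})}.\tag{3.4}$$

By the Cauchy–Schwarz inequality,

$$W_{n+1}\le\Big(1+\frac{\chi_n}{T_{n+1}}\Big)\big(W_n-s_nE_n+T_{n+1}(E_n-E_{n+1})\big),$$

and therefore

$$W_{n+1}+T_{n+1}E_{n+1}\le\Big(1+\frac{\chi_n}{T_{n+1}}\Big)(W_n+T_nE_n).$$

Since $T_0=0$, we obtain $W_k\le\Lambda_nW_0$ for $k\le n$. Substitution in (3.3) proves (3.1).

Now let $\sum_{k<n}\kappa_k\le Cn$. Jensen's inequality gives $\sigma_n\ge n/C^2$, so $\sum s_k/(k+1)=\infty$ by partial summation. Summing (3.4) gives

$$\sqrt{W_n}\le\sqrt{W_0}+\Big(E_0\sum_{k<n}\chi_k\Big)^{1/2}=O(\sqrt n).$$

Hence $E_n\to0$ by (3.3). ∎

**Theorem 3.1.** *Let $y\in\mathcal D(K^\dagger)$, and let the densities in (2.2) be compatible with $y$.*

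(a) *If $\sum_{k<n}\kappa_k=O(n)$, then $\|x_n-x^\dagger\|$ tends monotonically to zero.*

(b) *If $x^\dagger=K^*w\neq0$, then for every $n$,*

$$\|x_n-x^\dagger\|^2\le\frac{\Lambda_n\|x^\dagger\|^2\|w\|^2}{\Lambda_n\|w\|^2+4\sigma_n\beta^{-2}(\beta-\|K\|^2)\|x^\dagger\|^2}.$$

(c) *If $Qy\in R(KK^*)$ and*

$$\sum_{n\ge0}\frac{(\kappa_n-1)^2}{n+1}<\infty,\tag{3.5}$$

*then $\|x_n-x^\dagger\|^2=O(1/n)$.*

*Proof.* The products $(I-A_{n-1})\cdots(I-A_0)$ are contractions. Under the hypothesis of (a) they tend to zero on $R(K^*)$, and hence on its closure $N(K)^\perp$. This proves (a). Part (b) follows from (3.1) with $w_0=-Qw$. Condition (3.5) implies $\sum_{k<n}(\kappa_k-1)^2=O(n)$, and so the hypothesis of (a). Thus $\sigma_n\ge cn$ and $\Lambda_n$ is bounded, which proves (c). ∎

For $m_n=\|K_s\|^2$ we have $\Lambda_n=1$ and $\sigma_n=n$, and we recover the theorem of Kammerer and Nashed with its constant. Condition (3.5) permits relative changes in the masses as large as $(\log n)^{-\alpha}$ at every step, for any $\alpha>1/2$.

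If the masses settle faster, compatibility can be dropped.

**Corollary 3.1.** *Let $y\in\mathcal D(K^\dagger)$ and $\|K_s\|^2\le m_n(s)\le(1+\varepsilon_n)\|K_s\|^2$, with $\varepsilon_n$ nonincreasing. If $\varepsilon_n=o(n^{-1/2})$, then $x_n\to x^\dagger$. If $\sum\varepsilon_n<\infty$ and $Qy\in R(KK^*)$, then $\|x_n-x^\dagger\|^2=O(1/n)$.*

*Proof.* Write $m_n=(1+\eta_n)\|K_s\|^2$. Then $e_{n+1}=(I-A_n)e_n+K^*f_n$, where $f_n=2\eta_n(y-Qy)/\int m_n$ has norm $O(\varepsilon_n)$. In both cases (3.5) holds, uniformly for all shifts of the sequence $\{m_n\}$. By (3.1), the contribution of $K^*f_k$ to $e_n$ has norm at most $C\varepsilon_k(n-k)^{-1/2}$. Chebyshev's sum inequality bounds the total of these contributions by $2Cn^{-1/2}\sum_{k<n}\varepsilon_k$. The contribution of $e_0$ is estimated as in Theorem 3.1. ∎

## 4. The Order of Convergence for Masses of Bounded Distortion.

When $\kappa_n$ does not tend to 1, the exact exponent requires a different quadratic form. We first work in an arbitrary Hilbert space, with the notation (2.5).

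**Proposition 4.1.** *Let $G\ge0$ be self-adjoint, with $q\|G\|<2$. Let $w_{n+1}=w_n-\vartheta_nd_n$, where $0<\vartheta_n\le1$ and $(Gw_n,d_n)$ is $q$-admissible. Put $E_n=\langle Gw_n,w_n\rangle$ and suppose that $E_0>0$. Then*

$$E_n\le CE_0\Big(1+\frac{E_0}{\|w_0\|^2}\sum_{k<n}\vartheta_k\Big)^{-\gamma},$$

*where $C$ depends only on $q$ and $\|G\|$.*

*Proof.* Put $c=(q-1)/2$ and

$$U(w)=p\langle Gw,w\rangle+c\|Gw\|^2 .$$

Consider one admissible pair $(r,d)$ with $r=Gw$. Set $\xi=d-r-cGd$ and $Z=\langle Gd,d\rangle$. Expansion gives the identity

$$U(w)-U(w-d)=\big[2p\langle r,d\rangle-\|d-r\|^2\big]+\|\xi\|^2+(2c-p)Z-c(1+c)\|Gd\|^2 .$$

The bracket is nonnegative. Also $2c-p=2c(1+c)/q$ and $\|Gd\|^2\le\|G\|Z$. Hence

$$U(w-d)\le U(w)-\|\xi\|^2-DZ,\qquad D=c(1+c)\big(2/q-\|G\|\big)>0.\tag{4.1}$$

Next, since $d=\xi+r+cGd$,

$$\|w-d\|^2=\|w\|^2-2\langle w,\xi\rangle-2\langle Gw,w\rangle-2c\langle r,d\rangle+\|d\|^2 .$$

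We substitute $\langle Gw,w\rangle=(U(w)-c\|r\|^2)/p$, and bound both $\|d\|^2$ and $\|r\|^2$ by $q\langle r,d\rangle$. With $L=1+2cq/p$ this gives

$$\|w-d\|^2\le\|w\|^2-2\langle w,\xi\rangle-\frac2pU(w)+L\langle r,d\rangle.\tag{4.2}$$

Here $\langle r,d\rangle=\langle Gw,d\rangle\le(U(w)Z/p)^{1/2}$. For $\lambda>0$ and $C_0=L^2/(4pD)$ we have

$$-\|\xi\|^2-2\lambda\langle w,\xi\rangle\le\lambda^2\|w\|^2,\qquad \lambda L\,(U(w)Z/p)^{1/2}-DZ\le C_0\lambda^2U(w).$$

Adding $\lambda$ times (4.2) to (4.1) therefore proves the case $\vartheta=1$ of

$$U(w-\vartheta d)+\lambda\|w-\vartheta d\|^2\le\Big(1-\frac{2\vartheta\lambda}p+C_0\vartheta\lambda^2\Big)U(w)+\lambda(1+\vartheta\lambda)\|w\|^2.\tag{4.3}$$

There is equality at $\vartheta=0$. The left side is convex in $\vartheta$ and the right side is affine, so (4.3) holds for $0\le\vartheta\le1$.

Now define

$$t_0=\|w_0\|^2/E_0,\qquad t_{n+1}=t_n+\vartheta_n,\qquad V_n=U(w_n)+\frac{1-\gamma}{t_n}\|w_n\|^2 .$$

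Note that $t_0\ge1/\|G\|>1/2$. Apply (4.3) with $\lambda=(1-\gamma)/t_{n+1}$. By (2.5), $2\lambda/p=\gamma/t_{n+1}$. Furthermore,

$$\lambda(1+\vartheta_n\lambda)=\frac{1-\gamma}{t_n}\Big(1-\frac{\vartheta_n}{t_{n+1}}\Big)\Big(1+\frac{(1-\gamma)\vartheta_n}{t_{n+1}}\Big)\le\frac{1-\gamma}{t_n}\Big(1-\frac{\gamma\vartheta_n}{t_{n+1}}\Big).$$

Thus

$$V_{n+1}\le\exp\Big(-\frac{\gamma\vartheta_n}{t_{n+1}}+\frac{C_0\vartheta_n}{t_{n+1}^2}\Big)V_n .$$

With $\delta_n=1/t_n-1/t_{n+1}$, we have

$$\frac{\vartheta_n}{t_{n+1}^2}\le\delta_n,\qquad \log\frac{t_{n+1}}{t_n}\le\frac{\vartheta_n}{t_{n+1}}+\delta_n,\qquad\sum\delta_n\le2 .$$

It follows that $V_n\le e^{2(C_0+1)}(t_0/t_n)^\gamma V_0$. Finally, $pE_n\le V_n$, and $V_0\le(p+2)E_0$ because $c\|G\|<1$. ∎

We allow a relaxation factor $0<\omega\le1$ in the iteration:

$$x_0=0,\qquad x_{n+1}=(1-\omega)x_n+\omega C_{m_n}x_n.\tag{4.4}$$

**Theorem 4.1.** *Let $\kappa>1$ and $\omega\kappa\|K\|^2<\beta$. Let the densities in (4.4) be compatible with $y$ and have distortion at most $\kappa$. If $x^\dagger=K^*w\ne0$, then*

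$$\|x_n-x^\dagger\|^2\le C\|x^\dagger\|^2\Big(1+\frac{n\|x^\dagger\|^2}{\beta\|w\|^2}\Big)^{-\gamma},\qquad\gamma=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2},\tag{4.5}$$

*where $C$ depends only on $\kappa$, $\omega$ and $\|K\|^2/\beta$.*

*Proof.* The errors are $K^*w_n$, where $w_0=-Qw$ and $w_{n+1}=w_n-\omega B_nKK^*w_n$. Put

$$G=\frac{2\omega q}\beta KK^*,\qquad d_n=\frac q{b_n}B_nGw_n,\qquad\vartheta_n=\frac{\beta b_n}{2\kappa}.$$

Then $w_{n+1}=w_n-\vartheta_nd_n$ and $q\|G\|<2$. By Proposition 2.1, the pair $(Gw_n,d_n)$ is $q$-admissible and $1/\kappa\le\vartheta_n\le1$. Proposition 4.1 applies. ∎

For $\omega=1$ the hypothesis $\kappa\|K\|^2<\beta$ takes the place of the inequality $\|K\|^2<\beta$ on which [11] relies. The choice $\omega=1/\kappa$ satisfies the hypothesis for every kernel under consideration.

**Corollary 4.1.** *Let $\kappa$, $\omega$ and the densities be as in Theorem 4.1, and let $x^\dagger\in R((K^*K)^\nu)$ with $\nu>0$. Then*

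$$\|x_n-x^\dagger\|^2=\begin{cases}O(n^{-2\nu}),&2\nu<\gamma,\\ O(n^{-\gamma}\log n),&2\nu=\gamma,\\ O(n^{-\gamma}),&2\nu>\gamma.\end{cases}$$

*Proof.* Once the densities are fixed, the error recursion is linear, and the proof of (4.5) applies to any initial error in $R(K^*)$. Write $x^\dagger=(K^*K/\beta)^\nu v$. Let $z_j$ and $v_j$ be the spectral components of $x^\dagger$ and $v$ for $K^*K/\beta$ in $(2^{-j-1},2^{-j}]$, $j\ge0$. Then $\|z_j\|\le2^{-j\nu}\|v_j\|$, and $z_j=K^*u_j$ with $\beta\|u_j\|^2\le2^{j+1}\|z_j\|^2$. Applying (4.5) to each $z_j$, and then the triangle and Cauchy–Schwarz inequalities, we obtain

$$\|x_n-x^\dagger\|^2\le C'\|v\|^2\sum_{j\ge0}2^{-2j\nu}(1+n2^{-j})^{-\gamma}.$$

Splitting the sum at $2^j=n$ gives the result. ∎

For $2\nu<\gamma$, varying masses thus retain the order known for fixed masses.

**Remark 4.1.** Proposition 4.1 requires no compactness. Let $T$ be a bounded operator between Hilbert spaces and $y\in R(TT^*)$. Consider $x_0=0$, $x_{n+1}=x_n-\alpha T^*z_n$, where $z_n$ approximates $Tx_n-y$ with relative error at most $\varepsilon\in(0,1)$, and $0<\alpha(1+\varepsilon)\|T\|^2<2$. Taking $\kappa=(1+\varepsilon)/(1-\varepsilon)$, $G=\alpha\sqrt{1-\varepsilon^2}\,TT^*$ and $d_n=\alpha z_n$, we find

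$$\|x_n-T^\dagger y\|^2=O(n^{-\gamma}),\qquad\gamma=\frac{2\sqrt{1-\varepsilon^2}}{1+\sqrt{1-\varepsilon^2}}.$$

## 5. Optimality of the Exponent and of the Summability Condition.

We construct slow sequences in $\ell_2$ and transfer them to integral equations. Let $G$ be diagonal on $\ell_2$, with entries $g_i>0$ and $\operatorname{tr}G\le1$. For a sequence $\{w_n\}$ in $\ell_2$, write

$$r_n=Gw_n,\qquad d_n=w_n-w_{n+1}.$$

Fix $N\ge1$ and identify the space $L_2[0,1]$ of unknowns with $\ell_2\oplus\mathbb R^N$. We say that a kernel and densities $m_n$ *realize* $\{w_n\}$ if $K^*K$ coincides with $G$ on $\ell_2$ and $e_n=G^{1/2}w_n$ satisfies (2.3).

In that case $x^\dagger=-G^{1/2}w_0$ lies in $R((K^*K)^{1/2})=R(K^*)$. For $y=Kx^\dagger\in R(KK^*)$, the iteration (2.2) then has

$$\|x_n-x^\dagger\|^2=\langle Gw_n,w_n\rangle .$$

**Proposition 5.1.** *In each of the following cases, $\{w_n\}$ is realized with a kernel satisfying $\beta\ge2$ and $\|K\|^2\le\max(\|G\|,2/N)$.*

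(a) *All pairs $(r_n,d_n)$ are $q$-admissible, and $q\operatorname{tr}G\le2(1-1/q)$. The densities then have distortion at most $q^2$.*

(b) *$\|d_n-r_n\|\le\frac12\varepsilon_n\|r_n\|$, with $0\le\varepsilon_n<1$. The kernel then depends only on $G$ and $N$, and $m_n=(1+\eta_n)\|K_s\|^2$ with $|\eta_n|\le\varepsilon_n$.*

*Proof.* (a) Choose $B_n$ with $B_nr_n=d_n$ as in Proposition 2.2, and let $\tau_n$ be the trace of $G^{1/2}B_nG^{1/2}$. Define

$$S=G\oplus\frac2NI,\qquad A_n=G^{1/2}B_nG^{1/2}\oplus\frac{2-\tau_n}NI .$$

Then $\operatorname{tr}A_n=2$, and (2.3) holds for $e_n=G^{1/2}w_n$. Since $0\le\tau_n\le2(1-1/q)$, we also have $q^{-1}S\le A_n\le qS$.

The operators $S_n=2^{-n-1}q^{-1}A_n$ for $n\ge0$, and $S_{-1}=S-\sum_{n\ge0}S_n$, are therefore nonnegative and of trace class. Let $\mu_{ni}$ be their positive eigenvalues and $\psi_{ni}$ corresponding eigenfunctions, orthonormal for each $n$. Partition $[0,1)$ into intervals $I_{ni}$ of positive length, and put

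$$K_s=(\mu_{ni}/|I_{ni}|)^{1/2}\psi_{ni}\qquad(s\in I_{ni}).$$

This kernel is square integrable, and $K^*K=S$. Let $m_n$ equal $\|K_s\|^2$ on $\bigcup_iI_{ni}$ and zero elsewhere. Then $A_{m_n}=2S_n/\operatorname{tr}S_n=A_n$.

(b) Let $\zeta_i$ be independent standard Gaussian variables on $[0,\frac12)$ with the probability measure $2\,ds$. The map $Jw=\sqrt2\sum w_i\zeta_i$ is an isometry from $\ell_2$ into $L_2[0,\frac12)$. For $s<\frac12$ put $K_s=(\sqrt{2g_i}\,\zeta_i(s))_i$, which lies in $\ell_2$ for almost every $s$.

Divide $[\frac12,1]$ into $N$ equal intervals. On the $j$-th, let $K_s$ be the $j$-th basis vector of $\mathbb R^N$ multiplied by $(4-2\operatorname{tr}G)^{1/2}$. Then $K=JG^{1/2}$ on $\ell_2$, and

$$K^*K=G\oplus\frac{2-\operatorname{tr}G}NI,\qquad\beta=2 .$$

If $r_n=0$, take $\eta_n=0$. Otherwise write $d_n-r_n=f_1r_n+f_2\|r_n\|u$, where $u$ is a unit vector orthogonal to $r_n$ and $f_1^2+f_2^2\le\varepsilon_n^2/4$. On $[0,\frac12)$ put

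$$\eta_n=f_1+\frac\pi2f_2\operatorname{sgn}(Jr_n\cdot Ju).$$

Then $|\eta_n|\le\frac12\varepsilon_n(1+\pi^2/4)^{1/2}\le\varepsilon_n$. Orthogonal vectors have independent Gaussian images under $J$, and the mean of $|\zeta_1|$ is $\sqrt{2/\pi}$. Testing against $r_n$, $u$ and their orthogonal complement gives

$$J^*\big(|Jr_n|\operatorname{sgn}Ju\big)=\frac2\pi\|r_n\|u .$$

Hence $J^*((1+\eta_n)Jr_n)=d_n$.

On $[\frac12,1]$, let $\eta_n$ be the constant for which $\int m_n=2$. Its modulus is at most $\varepsilon_n\operatorname{tr}G/(2-\operatorname{tr}G)\le\varepsilon_n$. Now $A_{m_n}=K^*(1+\eta_n)K$ maps $G^{1/2}w_n$ to $G^{1/2}d_n$, as required. ∎

Both slow sequences use steps of the form

$$w_{n+1}=(1+\lambda_n)(I-G)w_n,\qquad\text{so that}\qquad d_n-r_n=-\lambda_n(I-G)w_n.\tag{5.1}$$

Such a step is a Landweber step followed by a small dilation.

**Proposition 5.2.** *Let $h>0$ and $g_i=1-e^{-h/i^2}$. There is a sequence $\{w_n\}$ such that $w_0$ is an eigenvector of $G$, all pairs $(r_n,d_n)$ are $q$-admissible, and $n^\gamma\langle Gw_n,w_n\rangle$ has a finite positive limit.*

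*Proof.* Let $v_i=i^{\gamma-3/2}$ for $i\ge2$, and let $v_1>0$ be chosen below. Since $\gamma<1$, we have $v\in\ell_2$. Put

$$M_j(n)=\sum_ig_i^j(1-g_i)^{2n}v_i^2 .$$

For $j\ge0$, the function $z^{2\gamma-3-2j}e^{-X/z^2}$ is unimodal on $(0,\infty)$. Its integral is $\frac12\Gamma(1-\gamma+j)X^{\gamma-1-j}$, and its maximum is $O(X^{\gamma-3/2-j})$. Its sum over the positive integers differs from the integral by at most twice the maximum.

Take $X=2nh$ and use $g_i^j=(h/i^2)^j+O(i^{-2j-2})$. The term $i=1$ is exponentially small, and we obtain

$$M_j(n)=\tfrac12\Gamma(1-\gamma+j)(2nh)^{\gamma-1}(2n)^{-j}\big(1+O(n^{-1/2})\big).\tag{5.2}$$

Set $w_0=(v_1,0,0,\dots)$ and $w_1=(I-G)v$. The vector $d_0-r_0=-(I-G)(v-w_0)$ is orthogonal to $r_0$ and independent of $v_1$. Since $\langle r_0,d_0\rangle=g_1^2v_1^2$, the first pair is admissible when $v_1$ is large.

For $n\ge1$ use (5.1), where $\lambda_n$ is the positive root of

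$$\lambda^2M_0(n)+2p\lambda M_1(n)=2pM_2(n).$$

Then $w_n$ is a multiple of $(I-G)^nv$, and $0\le G\le I$ gives

$$\|d_n-r_n\|^2\le\lambda_n^2\|w_n\|^2=2p\big(\|r_n\|^2-\lambda_n\langle Gw_n,w_n\rangle\big)\le2p\langle r_n,d_n\rangle .$$

Thus every pair is admissible.

By (5.2), $\ell=n\lambda_n$ solves a quadratic equation whose coefficients differ by $O(n^{-1/2})$ from those of

$$\ell^2+p(1-\gamma)\ell=\tfrac12p(1-\gamma)(2-\gamma).$$

As $p=2(1-\gamma)/\gamma$, the positive root of this equation is $1-\gamma$, and it is simple. Hence $\lambda_n=(1-\gamma)/n+O(n^{-3/2})$. Consequently

$$\langle Gw_n,w_n\rangle=M_1(n)\prod_{k=1}^{n-1}(1+\lambda_k)^2$$

is asymptotic to a positive multiple of $n^{\gamma-2}\,n^{2-2\gamma}=n^{-\gamma}$. ∎

**Proposition 5.3.** *Let $g_j=2^{-j}$, $j\ge1$. Let $\varepsilon_n\in[0,1)$ be nonincreasing, with $\sum\varepsilon_n^2/(n+1)=\infty$. There is a sequence $\{w_n\}$ such that*

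$$\|d_n-r_n\|\le\tfrac12\varepsilon_n\|r_n\|,\qquad\limsup_{n\to\infty}\,n\langle Gw_n,w_n\rangle=\infty .$$

*Proof.* Put $\bar\varepsilon_j=\varepsilon_{2^j}$. By condensation, $\sum\bar\varepsilon_j^2=\infty$. Certain indices, chosen below, will be called special. Let $\theta_j=1/2$ for special $j$, and $\theta_j=(\bar\varepsilon_j/96)^2$ otherwise. Define

$$\Pi_j=\prod_{i<j}(1-\theta_i),\qquad v_j=(\theta_j\Pi_j)^{1/2},\qquad u_n=(I-G)^nv .$$

Then $\sum_{i\ge j}v_i^2\le\Pi_j$, and $v_i^2\le2^{j-i-1}\Pi_j$ for $i<j$. For $2^{j-1}\le n<2^j$ it follows that

$$\|u_n\|^2\le\Pi_j\Big(1+\sum_{k\ge1}2^{k-1}e^{-2^k}\Big)\le2\Pi_j .$$

For these $n$, the $j$-th coordinate of $u_n$ is at least $v_j/4$. Hence $\|Gu_n\|\ge\frac16\,2^{-j}\sqrt{\theta_j}\,\|u_n\|$.

Take $w_0=v$ and use (5.1) with

$$\lambda_0=0,\qquad\lambda_n=\tfrac1{12}\,\bar\varepsilon_j2^{-j}\sqrt{\theta_j}\quad(2^{j-1}\le n<2^j).$$

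Since $w_n$ is a multiple of $u_n$, we have $\|d_n-r_n\|\le\lambda_n\|w_n\|\le\frac12\varepsilon_n\|r_n\|$.

Let $F_j=\Pi_j\prod_{n<2^{j-1}}(1+\lambda_n)^2$, which depends only on $\theta_1,\dots,\theta_{j-1}$. If $j$ is not special, the $\lambda_n$ in the $j$-th block sum to $4\theta_j$. The inequalities $(1+\lambda_n)^2\ge e^{\lambda_n}$ and $1-\theta_j\ge e^{-2\theta_j}$ then give $F_{j+1}\ge e^{2\theta_j}F_j$.

Because $\sum\bar\varepsilon_j^2=\infty$, we can therefore choose the special indices $j_1<j_2<\cdots$ successively so that $F_{j_l}\ge l$. At $n=2^{j_l-1}$, the $j_l$-th coordinate alone gives $n\langle Gw_n,w_n\rangle\ge F_{j_l}/64\ge l/64$. ∎

**Theorem 5.1.** *Let $\kappa>1$.*

(a) *There are a kernel with $\kappa\|K\|^2<\beta$, a function $y\in R(KK^*)$ for which $x^\dagger$ is an eigenfunction of $K^*K$, and densities of distortion at most $\kappa$, such that the iteration (2.2) satisfies*

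$$\lim_{n\to\infty}n^{\gamma(\kappa)}\|x_n-x^\dagger\|^2>0 .$$

(b) *The same holds with densities satisfying the pointwise bounds (2.1), if $\gamma(\kappa)$ is replaced by $\gamma(\kappa')<1$, where $\kappa'=(3\kappa+1)/(\kappa+3)$.*

*Proof.* For (a), combine Propositions 5.2 and 5.1(a), with $N>\kappa$ and $h$ sufficiently small.

For (b), put $\varepsilon=(\kappa-1)/(\kappa+1)$. Apply Proposition 5.2 with $q=\sqrt{\kappa'}$ and small $h$, and let $G'=\frac12(q+q^{-1})G$. Proposition 2.2(b) gives

$$\|d_n-G'w_n\|\le\frac{\kappa'-1}{\kappa'+1}\|G'w_n\|=\frac\varepsilon2\|G'w_n\| .$$

Apply Proposition 5.1(b) to $G'$ with $N>\kappa$, and divide the densities by $1-\varepsilon$. ∎

**Theorem 5.2.** *There is a kernel with the following property. For every nonincreasing sequence $\bar\kappa_n\ge1$ with $\sum(\bar\kappa_n-1)^2/(n+1)=\infty$, there are $y\in R(KK^*)$ and densities with $\|K_s\|^2\le m_n(s)\le\bar\kappa_n\|K_s\|^2$ for which the iteration (2.2) satisfies*

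$$\limsup_{n\to\infty}\,n\|x_n-x^\dagger\|^2=\infty .$$

*Proof.* Combine Propositions 5.3 and 5.1(b), with $N=1$ and $\varepsilon_n=(\bar\kappa_n-1)/(\bar\kappa_n+1)$. Divide $m_n$ by $1-\varepsilon_n$. ∎

Together with Theorem 3.1, this shows that a nonincreasing bound $\kappa_n\le\bar\kappa_n$ guarantees the order $1/n$, for all kernels under consideration and all $y\in R(KK^*)$, if and only if $\sum(\bar\kappa_n-1)^2/(n+1)<\infty$. The same criterion holds for pointwise bounds on the masses. By Theorem 5.1(a), the exponent in (4.5) cannot be increased under any condition $x^\dagger\in R((K^*K)^\nu)$.

**Remark 5.1.** The exponent $\gamma(\kappa)$ is exact for the class of densities of distortion at most $\kappa$. For the smaller class (2.1), and kernels with $\kappa\|K\|^2<\beta$, we have shown only that the best exponent lies between $\gamma(\kappa)$ and $\gamma(\kappa')$. Its distance from 1 is thus of exact order $(\kappa-1)^2$ as $\kappa\to1$. We have not determined the best exponent for the unrelaxed iteration when $\kappa\|K\|^2\ge\beta$.

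## 6. Bibliographical Comments.

Estimate (1.2) was derived in [11] from a bound of Showalter and Ben-Israel [18]. For later work on Cimmino's method for Fredholm equations see Butnariu and Shklyar [4], and for the choice of fixed masses for matrices see Sharma [17]. Convergence with varying weights is treated by Aharoni and Censor [1] and by Bauschke and Borwein [2]. For bounded distortion, convergence without a rate can also be obtained by the argument of Hanke, Neubauer and Scherzer [9].

Polynomial rates are known for line searches along the unweighted gradient (Neubauer and Scherzer [15]) and for cyclic projections (Borodin and Kopecká [3], Reich and Zalas [16]). Independently sampled hyperplanes are studied by Hermer, Luke and Sturm [10] and by Dereziński and Dong [6]. These results do not cover arbitrary sequences of masses. We know of no earlier occurrence of the criterion (3.5) or of the exponent $\gamma(\kappa)$ in this problem.

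Several devices in the proofs come from elsewhere. The joint estimation of an error and a growing source norm was used for greedy algorithms by DeVore and Temlyakov [7]. Sharp exponents in that setting were obtained from explicitly constructed slow trajectories by Klusowski and Siegel [12]. The use of a sector inequality with a quadratic Lyapunov function belongs to control theory; see Lessard, Recht and Packard [14]. Proposition 2.2 is a form of a known description of variable preconditioners; compare Knyazev and Lashuk [13]. The Gaussian identity with the factor $2/\pi$ is familiar from proofs of Grothendieck's inequality.
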